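\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Invariance under Recoding Singles Out\\
Information-Geometric Optimization\\
among Continuous First-Order Update Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-geometric optimization (IGO) builds a black-box optimizer from a
family of probability distributions. It is invariant under increasing
transformations of the objective, reparametrizations of the family, and
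bijections of the search space. These properties do not characterize it. We
obtain a characterization by extending the third one from bijections to
\emph{recodings}, which discard a part of the search point that is governed by
separate parameters.

We consider update rules that are defined for all families and use only the
current distribution and its scores, with continuous dependence on the scores.
No metric, gradient structure or linearity is assumed. For a finite sample, such
a rule has an invariant direction if and only if it is a positive multiple of an
IGO step, with real rank weights that do not depend on the family. For an
infinite population, the invariant rules that accept noisy objectives and are
stable under vanishing noise are exactly the IGO flows with a square-integrable
selection scheme. The same argument characterizes the natural gradient among
continuous first-order, possibly nonlinear, gradient methods.

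Two further theorems use other regularity assumptions. On finite search spaces,
every nontrivial invariant finite-step rule that is continuous and consistent
under restriction of the family maximizes a weighted log-likelihood, as IGO-ML
and the cross-entropy method do. Finally, invariant first-order rules that are
unbiased, but possibly discontinuous, give on Gaussians exactly the rank-$\mu$
CMA-ES updates with separate weights for the mean and the covariance.
\end{abstract}

\section{Introduction}

A black-box optimizer has to minimize a function $f:X\to\R$ that it can only
evaluate. Many such optimizers keep a probability distribution $P_\theta$ on
$X$, draw points from it, and move $\theta$ according to the observed values.
Even after the family $(P_\theta)$ has been chosen, there is a vast choice of
update rules.

\citet{IGO} proposed to settle this choice by invariance. Their
\emph{information-geometric optimization} (IGO) moves $\theta$ along a
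combination of natural gradients \citep{Amari} of the log-likelihoods of the
sampled points, with coefficients given by the ranks. The resulting flow is
unaffected by increasing transformations of $f$, by changes of the parameter,
and by changes of variable in $X$. PBIL, the compact genetic algorithm, and
versions of CMA-ES and of natural evolution strategies are all instances. Later
theory takes this form of the update as given and studies monotone improvement
\citep{AO,Guilmeau} or convergence \citep{Kimura}.

The framework is presented as canonical, but only one implication is known: IGO
is invariant. Does invariance lead to IGO, or is IGO one invariant method among
many?

The usual argument for uniqueness is Chentsov's theorem, which singles out the
Fisher metric by invariance under sufficient statistics \citep{Chentsov,AJLS}.
The work closest to ours is that of \citet{Ay}. He shows that natural gradients
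commute with coarse-graining on a class of models he calls cylindrical, and that
this property characterizes the Fisher metric. These results compare
\emph{Riemannian metrics}. They apply once we have decided that the update is a
gradient, and they do not say of which function. An update rule need not be a
gradient, and it may combine the sampled points in any nonlinear way. In fact
many rules other than IGO have all three invariances, and Chentsov's as well
(Appendix~\ref{sec:discussion}). Symmetry under bijections likewise leaves a
large class of univariate algorithms on the hypercube \citep{FKK}.

We show that one extension of the third invariance closes the gap. Suppose that
$f(x)$ depends only on some feature $\phi(x)$. Suppose also that one group of
parameters controls the law of $\phi(x)$, and another controls the law of $x$
given $\phi(x)$. We are then facing a redundant encoding of a smaller problem,
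and we ask that the first group be updated as it would be in the smaller
problem. We call such a map $\phi$ a \emph{recoding}. In statistics it is known
as a cut \citep{BN}, and its infinitesimal form is Ay's cylindrical condition.
Passing from invertible to non-invertible maps has a precedent in numerical
analysis, where it characterizes B-series methods \citep{MMMV}.

Our main result concerns rules that are defined for all families and see a
family only through the current distribution and its scores, continuously in the
latter. If the direction of such a rule is invariant, then it is an IGO step, in
which only the rank weights and the learning rate remain free
(Theorem~\ref{thm:algo}). Thus the inverse Fisher matrix, the sum over
individual points, and the fact that the weights ignore where the points lie are
all consequences of invariance. For infinite populations and possibly noisy
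objectives, the same principles yield the IGO flow, including its treatment of
ties if the rule is stable under vanishing noise (Theorem~\ref{thm:flow}).
Outside black-box optimization, they give a derivation of the natural gradient
in which no metric is postulated (Theorem~\ref{thm:natgrad}).

The third object introduced by \citet{IGO} is the finite-step update IGO-ML. On
finite spaces we derive its form without any differentiability, from invariance,
continuity and consistency under restriction of the family
(Theorem~\ref{thm:ML}). This is in the tradition of \citet{SJ} and
\citet{Csiszar}, who axiomatize the projection of a given prior onto a
constraint set. Here no measure to be projected is given, and the axioms
determine its form as well.

In practice CMA-ES departs from IGO by using different learning rates and
weights for the mean and the covariance \citep[see][]{AH}. For unbiased
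first-order rules, we show that this is exactly the freedom gained on Gaussians
by giving up continuity (Theorem~\ref{thm:CMA}).

\bigskip

Section~\ref{sec:setting} defines update rules and the invariance principles.
Section~\ref{sec:unique} states the uniqueness theorems for algorithms, flows
and gradients, and proves their common key step. Section~\ref{sec:ML} treats
finite steps and Section~\ref{sec:CMA} treats Gaussians.
Appendix~\ref{sec:discussion} examines the hypotheses, and
Appendix~\ref{sec:proofs} contains the remaining proofs.

\section{Description of the Setting}
\label{sec:setting}

\subsection{Families, Scores and IGO}

Search spaces are standard Borel spaces. A \emph{family} on $X$ is a collection
of distributions $P_\theta$, indexed by an open subset of $\R^k$, together with
a current parameter $\theta^t$. We write $P=P_{\theta^t}$ and
$\ip ST=\E_P[ST]$, and $L^2_0(P)$ is the space of centered square-integrable
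functions. We assume that $P_\theta$ has a density $p_\theta$ with respect to
$P$, and that $\theta\mapsto p_\theta\in L^1(P)$ is differentiable at
$\theta^t$. The partial derivatives at $\theta^t$ are the \emph{scores}
$s_i=\partial\ln P_\theta/\partial\theta_i$. They are centered, and we assume
that they are square-integrable and linearly independent. The Fisher matrix is
$I_{ij}=\ip{s_i}{s_j}$, and the natural gradient of the log-likelihood of $x$ is
$I^{-1}s(x)$.

Given $N$ sampled points, sorted as $x_{1:N},\dots,x_{N:N}$ by increasing
objective value, the IGO algorithm moves $\theta$ in the direction
\begin{equation}\label{eq:IGOalgo}
\sum_{j=1}^N w_j\,I^{-1}s(x_{j:N}).
\end{equation}

For the flow, let $x\sim P$ and let $y$ be the possibly random objective value
at $x$. Let $y'$ be an independent copy of $y$, let $\omega$ be uniform on
$[0,1]$ and independent of the rest, and set
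\[
q=\Pr(y'<y\mid y)+\omega\Pr(y'=y\mid y).
\]
The IGO flow with selection scheme $w$ has velocity
\begin{equation}\label{eq:IGOflow}
I^{-1}\,\E\big[w(q)\,s(x)\big].
\end{equation}
Averaging over $\omega$ gives the quantile rewriting of \citet{IGO} with its
convention for ties. Averaging further over $y$ given $x$ gives their flow for
noisy objectives. We allow arbitrary real $w_j$ and arbitrary $w\in L^2(0,1)$,
because invariance cannot tell minimization from maximization.

\subsection{General Update Rules}

\begin{defi}[Update rules]
Fix $N\geq1$. A \emph{sample rule} assigns a vector $\delta\theta\in\R^k$ to
every family and every list of points and values $(x_j,y_j)_{j\leq N}$ in which
equal points have equal values. It is measurable in the points and does not
depend on the order of the list.

A \emph{population rule} assigns a vector $\delta\theta\in\R^k$ to every family
and every joint law of a pair $(x,y)$ with $x\sim P$ and $y\in\R$.

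A rule is \emph{first-order} if it depends on the family only through $P$ and
$s$. It is \emph{regular} if, in addition, $\delta\theta$ converges whenever the
scores converge in $L^2(P)$ to the scores of a family, all other inputs being
fixed.
\end{defi}

For sample rules, convergence is in $P^{\otimes N}$-probability for each fixed
$(y_j)$. Identities between sample rules need only hold outside a null set of
lists of points. This set may depend on the families involved, but not on the
values or on transformations of the values.

\subsection{The Three Invariance Principles}

\begin{defi}[Recoding]
Let $(P_{\theta,\eta})$ be a family on $X$ and $(P'_\theta)$ a family on $X'$,
with the same current $\theta$. A measurable map $\phi:X\to X'$ is a
\emph{recoding} if it sends $P$ to $P'$ and
\[
p_{\theta,\eta}(x)=p'_\theta(\phi(x))\,k_\eta(x),
\qquad \E_P[k_\eta\mid\phi]=1 .
\]
The parameter $\eta$ may be absent.
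\end{defi}

So $\theta$ determines the law of $\phi(x)$, and $\eta$ determines the law of
$x$ given $\phi(x)$. Every bijective change of variable is a recoding. So is the
deletion of independent coordinates that have their own parameters, or of a
childless node in a Bayesian network. For the family of all Gaussians on $\R^d$,
every linear surjection is a recoding, with the regression parameters as $\eta$.

\begin{defi}[Invariance]\label{def:inv}
A rule is \emph{invariant} if it has the following three properties.
\begin{itemize}
\item[\textup{(F)}] Applying a strictly increasing function $\R\to\R$ to the
objective values does not change $\delta\theta$.
\item[\textup{($\Theta$)}] Under a diffeomorphism $\theta'=\chi(\theta)$, the
update becomes $\delta\theta'=D\chi(\theta^t)\,\delta\theta$.
\item[\textup{(X)}] For a recoding $\phi$, the $\theta$-part of the update of
$(P_{\theta,\eta})$ equals the update of $(P'_\theta)$ computed from the data
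$(\phi(x_j),y_j)$, or from the law of $(\phi(x),y)$.
\end{itemize}
A sample rule is \emph{invariant in direction} if each of these identities holds
up to a positive factor, which may depend on all the inputs.
\end{defi}

For sample rules, (X) is required only when $\phi(x_i)=\phi(x_j)$ implies
$y_i=y_j$. These are the data that an objective $f\circ\phi$ can produce. So (X)
compares two encodings of one and the same deterministic problem. For population
rules, (X) is required for all objectives: any influence of the discarded part
of $x$ appears on $X'$ as noise.

Invariance in direction lets the learning rate depend on the dimension, on the
length of the step, or on anything else.

\section{Uniqueness of IGO}
\label{sec:unique}

\subsection{Uniqueness of the IGO Algorithms}

\begin{thm}[Invariant algorithms]\label{thm:algo}
A regular sample rule is invariant in direction if and only if
\begin{equation}\label{eq:main}
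\delta\theta=\lambda\sum_{j=1}^N w_j\,I^{-1}s(x_{j:N}),
\end{equation}
where $\lambda>0$ may depend on all the inputs, while the real weights $w_j$
depend only on which of the sorted values are tied, and are equal for tied
points. The rule is invariant if and only if one can take $\lambda=1$.
\end{thm}

The proof is in Appendix~\ref{sec:proofs}. In the absence of ties, the same $N$
numbers $w_j$ serve for every search space, every family and every sample. In
particular, a regular invariant algorithm is completely determined by what it
does on categorical distributions. On Bernoulli families it must be a PBIL-type
update, and on Gaussians a rank-$\mu$ update, since these are the forms that
\eqref{eq:IGOalgo} takes there \citep[Section~5]{IGO}.

\subsection{Uniqueness of the IGO Flow}

A population rule is \emph{stable under vanishing noise} if its value for the
objective $y+\eps\omega$ tends to its value for $y$ as $\eps\downarrow0$, where
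$\omega$ is independent and uniform on $[0,1]$. It is \emph{oriented} if, for
the Bernoulli family on $\{0,1\}$, it never decreases the probability of $1$
when $y$ given $x=1$ is stochastically smaller than $y$ given $x=0$.

\begin{thm}[Invariant flows]\label{thm:flow}
For every regular invariant population rule there is $w\in L^2(0,1)$ such that
$\delta\theta$ is given by \eqref{eq:IGOflow} whenever the law of $y$ has no
atoms.

The regular invariant population rules that are stable under vanishing noise are
exactly those given by \eqref{eq:IGOflow} for all objectives, with
$w\in L^2(0,1)$. Such a rule is oriented if and only if $w$ can be chosen
non-increasing.
\end{thm}

For noisy objectives, \citet[Appendix~C.3]{IGO} describe two candidate flows.
One averages the weights over the noise, and the other averages the quantiles.
Theorem~\ref{thm:flow} selects the first.

\subsection{The Natural Gradient without a Metric}

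A \emph{gradient rule} assigns a vector $\delta\theta$ to every family and every
$\gamma\in\R^k$, thought of as the ordinary gradient of a loss at $\theta^t$. We
call it regular if it depends only on $(P,s,\gamma)$ and is continuous in
$(s,\gamma)\in L^2(P)^k\times\R^k$. In ($\Theta$), $\gamma$ transforms as a
gradient. In (X), $\gamma$ is arbitrary and the family $(P'_\theta)$ receives
its $\theta$-part.

\begin{thm}[Invariant gradient methods]\label{thm:natgrad}
A regular gradient rule satisfies \textup{($\Theta$)} and \textup{(X)} if and
only if $\delta\theta=c\,I^{-1}\gamma$ for one real constant $c$ common to all
families.
\end{thm}

Unlike in Chentsov's theorem, the competitors here need not be linear in
$\gamma$ or come from any notion of length.

\subsection{Where the Fisher Matrix Comes From}

We first express invariance in terms of scores.

\begin{lem}\label{lem:realize}
For a recoding $\phi$, the scores have the form $(s'\circ\phi,r)$, where $s'$
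denotes the scores of $(P'_\theta)$ and $\E_P[r\mid\phi]=0$. Conversely, let
$\phi$ be any measurable map sending $P$ to $P'$. Every linearly independent
list in $L^2_0(P)$ of this form is the list of scores of a family for which
$\phi$ is a recoding.
\end{lem}

\begin{proof}
The first claim follows by differentiating in $L^1$. For the second, put
$\kappa(u)=1+\frac12\tanh 2u$ and take, with current parameter $0$,
\[
p'_\theta=\frac{\kappa(\theta\cdot s')}{\E_{P'}\,\kappa(\theta\cdot s')},
\qquad
k_\eta=\frac{\kappa(\eta\cdot r)}{\E_P[\kappa(\eta\cdot r)\mid\phi]} .
\]
The function $\kappa$ is Lipschitz, takes values in $[\frac12,\frac32]$, and has
$\kappa(0)=\kappa'(0)=1$. Dominated convergence gives the required derivatives.
\end{proof}

Consider a first-order rule satisfying ($\Theta$) and (X). Let
$V\subset L^2_0(P)$ be the span of the scores. By ($\Theta$), the function
\[
U(V)=\sum_i\delta\theta_i\,s_i\in V
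\]
does not depend on the basis $s$ of $V$. We leave $P$ and the data out of the
notation. By Lemma~\ref{lem:realize}, $U(V)$ is defined for every nonzero
finite-dimensional $V\subset L^2_0(P)$.

Say that a map $\phi$ \emph{splits} $V$ if $\E_P[S\mid\phi]\in V$ for all
$S\in V$. Then $V$ is the direct sum of its functions of $\phi$ and of its
elements with zero conditional mean. Put $V'=\{S':S'\circ\phi\in V\}$.
Lemma~\ref{lem:realize} and (X) give
\begin{equation}\label{eq:split}
\ip{U(V)}{S'\circ\phi}=\ip{U(V')}{S'}\qquad\text{for all }S'\in V',
\end{equation}
where the right-hand side is computed on $X'$ from the transported data.

The following proposition is the key step. It says that a rule treats a given
score in the same way in every family that contains it.

\begin{prop}[Linearity]\label{prop:key}
Consider a regular rule satisfying \textup{($\Theta$)} and \textup{(X)}. For a
sample rule, fix the values $(y_j)$ and assume that the rule is defined, and
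satisfies these conditions, also on lists in which equal points have different
values. Set $\Lambda(S)=\ip{U(\R S)}{S}$ and $\Lambda(0)=0$. Then $\Lambda$ is
linear and continuous on $L^2_0(P)$, and for every family
\begin{equation}\label{eq:normal}
\delta\theta=I^{-1}\big(\Lambda(s_i)\big)_{i\leq k}.
\end{equation}
Moreover $\Lambda(S'\circ\phi)=\Lambda(S')$ for every measurable $\phi$, the
data being transported by $\phi$.
\end{prop}

\begin{proof}
We claim that
\begin{equation}\label{eq:claim}
\ip{U(V)}{S}=\Lambda(S)\qquad\text{whenever } S\in V.
\end{equation}

Suppose first that $S$ is a multiple of $h-p$, where $h$ is a non-constant
function with values in $\{0,\frac1n,\dots,1\}$ and $p=\E_Ph$. Enlarge the
search space to $X\times\{0,\dots,n-1\}$, with a second coordinate $\ell$ that
is uniform and independent of everything else. For $0\leq a<n$ define the event
\[
B_a=\big\{(x,\ell):\ (\ell+a\bmod n)<n\,h(x)\big\}.
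\]
As in systematic sampling \citep{Madow}, averaging over $\ell$ and averaging
over $a$ give the same result:
\begin{equation}\label{eq:coins}
\E[\1_{B_a}\mid x]=h(x),\qquad \frac1n\sum_a\1_{B_a}(x,\ell)=h(x).
\end{equation}
Let $\tilde V$ be the span of $V$ and of the functions $\1_{B_a}-p$.

By the first identity in \eqref{eq:coins}, conditioning on $x$ maps $\tilde V$
onto $V$. So the projection to $X$ splits $\tilde V$, with $V'=V$. Each map
$\1_{B_a}$ splits $\tilde V$ too, because every centered function of $\1_{B_a}$
is a multiple of $\1_{B_a}-p$. Applying \eqref{eq:split} to all these maps, and
using the second identity in \eqref{eq:coins}, we get
\[
\ip{U(V)}{h-p}=\ip{U(\tilde V)}{h-p}
=\frac1n\sum_a\ip{U(\tilde V)}{\1_{B_a}-p}
=\frac1n\sum_a\Lambda(\1_{B_a}-p).
\]
The last expression does not involve $V$. It is therefore unchanged if $V$ is
replaced by $\R S$, which proves \eqref{eq:claim} in this case.

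Any other nonzero $S\in V$ is an $L^2$-limit of functions $S_n$ of the above
form: approximate it by simple functions with rational values and center them.
Complete $S$ to a basis $(S,s_2,\dots,s_k)$ of $V$ and apply \eqref{eq:claim} to
$S_n$ in the span of $(S_n,s_2,\dots,s_k)$. By regularity both sides converge,
and \eqref{eq:claim} follows.

Any two functions lie in a common $V$, so $\Lambda$ is linear. It is continuous
away from $0$ by regularity, hence everywhere. Taking $S=s_i$ in
\eqref{eq:claim} gives $\sum_jI_{ij}\delta\theta_j=\Lambda(s_i)$, which is
\eqref{eq:normal}. The last assertion is \eqref{eq:split} for the line spanned
by $S'\circ\phi$.
\end{proof}

To prove Theorems~\ref{thm:algo}--\ref{thm:natgrad} it remains essentially to
identify $\Lambda$. This is done in Appendix~\ref{sec:proofs}.

\section{Invariance, Maximum Likelihood, and the Cross-Entropy Method}
\label{sec:ML}

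We now let the rule choose the next distribution directly, using the whole
family and no derivatives. In this section search spaces are finite, and
$\Delta(X)$ is the set of strictly positive distributions on $X$.

A \emph{finite-step rule} assigns a nonempty set $\Phi(M)\subset M$ of permitted
next distributions to every compact $M\subset\Delta(X)$, every current $P\in M$,
and every list $(x_j,y_j)_{j\leq N}$ as for sample rules. Again the order of the
list is irrelevant. The rule is \emph{invariant} if it satisfies (F) and the
following two conditions.
\begin{itemize}
\item[($\Theta'$)] If $P\in M'\subset M$ and $\Phi(M)$ meets $M'$, then
$\Phi(M')=\Phi(M)\cap M'$.
\item[(X$'$)] Let $\phi:X\to X'$ be onto and let
$M=\{QK:Q\in M',\,K\in\mathcal K\}$. Here $\mathcal K$ is a set of conditional
laws of $x$ given $\phi(x)$, and $(QK)(x)=Q(\phi(x))K(x)$. Then the image of
$\Phi(M)$ under $\phi$ is $\Phi(M')$, computed from the images of $P$ and of the
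data.
\end{itemize}
Condition (X$'$) is invariance under recoding, required for the same data as
(X). Condition ($\Theta'$) extends ($\Theta$) to changes of parameter that are
injective but not onto: removing distributions that were not going to be chosen
has no effect. It is the choice axiom of \citet{Arrow}.

The rule is \emph{continuous} if, for fixed $X$ and data, the correspondence
$(P,Q,Q')\mapsto\Phi(\{P,Q,Q'\})$ has a closed graph.

\begin{thm}[Invariant finite steps]\label{thm:ML}
Consider a continuous invariant finite-step rule. Fix a pattern of ties among
the sorted values, and assume that $P\notin\Phi(M)$ for at least one input with
this pattern. Then there are real numbers $c,w_1,\dots,w_N$ such that, for all
inputs with this pattern,
\begin{equation}\label{eq:ML}
\Phi(M)=\argmax_{Q\in M}\Big\{c\sum_{x\in X}P(x)\ln Q(x)
+\sum_{j=1}^Nw_j\ln Q(x_{j:N})\Big\}.
\end{equation}
Conversely, \eqref{eq:ML} defines a continuous invariant rule for any
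coefficients that depend only on the pattern and give tied points equal weights.
\end{thm}

The proof is in Appendix~\ref{sec:proofs}. If $c+\sum_jw_j>0$, we can normalize
this sum to $1$, and \eqref{eq:ML} is then the IGO-ML update of \citet{IGO}. For
$c=0$ and equal weights on the best points, it is the cross-entropy method
\citep{CEM}. No logarithm or divergence appears in the hypotheses. They also
determine how the cross-entropy method may be smoothed: by adding a multiple of
the current distribution to the sample before maximizing.

\section{CMA-ES from the Invariance Principles}
\label{sec:CMA}

We return to first-order sample rules and drop continuity. A rule is
\emph{unbiased} if, for all fixed values $(y_j)$, its update of any Gaussian
family is integrable with mean zero under $P^{\otimes N}$. This says that there
is no drift when the ranking carries no information.

\begin{thm}[Invariant Gaussian updates]\label{thm:CMA}
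For every invariant, unbiased, first-order sample rule there are
$w,w'\in\R^N$ with the following property. For every $d$, on the family of all
Gaussians $\mathcal N(m,C)$ on $\R^d$, and for data without ties,
\begin{equation}\label{eq:CMA}
\delta m=\sum_jw_j\,(x_{j:N}-m),\qquad
\delta C=\sum_jw'_j\,\big((x_{j:N}-m)(x_{j:N}-m)^\T-C\big).
\end{equation}
Conversely, every pair $(w,w')$ is obtained from such a rule, defined on all
families. The rule can be chosen regular if and only if $w=w'$.
\end{thm}

\begin{proof}
By (F) we may fix the values $y_j=j$. By an affine change of variable we may
assume that $m=0$ and $C=\mathrm{Id}$. Then $V$ consists of the centered
polynomials of degree at most $2$, and for a unit vector $v$,
\[
\ip{U(V)}{v\cdot x}=v\cdot\delta m,\qquad
\ip{U(V)}{(v\cdot x)^2-1}=v^\T\delta C\,v .
\]
The maps $x\mapsto v\cdot x$ and $x\mapsto(v\cdot x)^2$ split $V$, and almost
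surely they keep the sampled points distinct. By \eqref{eq:split}, the two
quantities above equal $a((v\cdot x_j)_j)$ and $b((v\cdot x_j)_j)$, for
functions $a,b$ on $\R^N$ that depend on neither $v$ nor $d$. Moreover $b$ is
even in each variable. By unbiasedness, $a$ and $b$ are integrable and centered
under the standard Gaussian.

Take $d=2$, and let $\xi,\zeta\in\R^N$ list the first and second coordinates of
the points. Comparing the coordinate axes with the two diagonals gives, almost
everywhere,
\[
a\Big(\frac{\xi+\zeta}{\sqrt2}\Big)=\frac{a(\xi)+a(\zeta)}{\sqrt2},\qquad
b\Big(\frac{\xi+\zeta}{\sqrt2}\Big)+b\Big(\frac{\xi-\zeta}{\sqrt2}\Big)
=b(\xi)+b(\zeta).
\]
Apply $\partial^2/\partial\xi_i\partial\zeta_j$ in the sense of distributions.
The first equation shows that $\partial_i\partial_ja=0$. The second equates
$\partial_i\partial_jb$ at the two independent variables
$(\xi\pm\zeta)/\sqrt2$, so $\partial_i\partial_jb$ is constant. With centering
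and evenness we obtain $a(\xi)=\sum w_j\xi_j$ and
$b(\xi)=\sum w'_j(\xi_j^2-1)$. Finitely many vectors $v$ determine $\delta m$
and $\delta C$, and \eqref{eq:CMA} follows.

For the converse, consider any family. Let $V_0$ be the subspace of those
$S\in V$ for which $\E_Pe^{\eps S^2}<\infty$ for some $\eps>0$, and let $\Pi$ be
the orthogonal projection of $V$ onto $V_0$. Let $U_w(V)$ be the IGO update
\eqref{eq:IGOalgo} with weights $w$, averaged over ties. Put
\[
U(V)=\Pi\,U_w(V)+(1-\Pi)\,U_{w'}(V).
\]
This rule is first-order and unbiased, and satisfies (F) and ($\Theta$). If
$\phi$ splits $V$, then $\E_P[\,\cdot\mid\phi]$ is an orthogonal projection of
$V$ that preserves $V_0$, by Jensen's inequality. So it commutes with $\Pi$, and
$\Pi$ restricts to the corresponding projection of $V'$. Since IGO satisfies
(X), so does $U$. For Gaussians, $V_0$ is the space of linear forms, which gives
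\eqref{eq:CMA}. The last assertion follows from Theorem~\ref{thm:algo}.
\end{proof}

Thus separate weights for $m$ and $C$ are compatible with all three invariances,
because the two kinds of scores have different tails. Tails are not stable under
$L^2$-approximation, and so a regular rule cannot make this distinction.

\section{Summary and Conclusion}

Once invariance in the search space includes recodings, the constructions of IGO
can be derived instead of chosen.
\begin{itemize}
\item Among regular sample rules, invariance in direction leaves only the IGO
algorithms, with a free learning rate (Theorem~\ref{thm:algo}).
\item Among regular population rules that are stable under vanishing noise,
invariance leaves only the IGO flows (Theorem~\ref{thm:flow}). Among regular
gradient rules it leaves only multiples of the natural gradient
(Theorem~\ref{thm:natgrad}).
\item On finite spaces, nontrivial continuous finite-step rules that are
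invariant, including under restriction of the family, maximize a weighted
log-likelihood (Theorem~\ref{thm:ML}).
\item On Gaussians, invariant unbiased first-order rules are the rank-$\mu$
updates with two weight vectors (Theorem~\ref{thm:CMA}).
\end{itemize}
These results also tell a designer where to look. A general method that is not
IGO has to depend on the encoding, be discontinuous in the scores, or use
something more than the current scores and the data.

\appendix

\section{Further Discussion and Perspectives}
\label{sec:discussion}

\subsection{Bijections and Sufficient Statistics Are Not Enough}

Let $N\geq2$ and $G_j=I^{-1}s(x_{j:N})$, and let $\|\cdot\|$ be the Fisher norm.
For positive weights, averaged over ties, consider
\[
\delta\theta=\sum_jw_j\,\frac{G_j}{1+\|G_j\|}.
\]
This rule is regular and satisfies (F) and ($\Theta$). It satisfies (X) whenever
$\eta$ is absent, that is, for all sufficient statistics and in particular for
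all bijections. Yet it is not of the form \eqref{eq:main}. Indeed, for the
family of all positive distributions on $N+1$ points and a sample of distinct
points, the $G_j$ are linearly independent and $\|G_j\|^2=1/P(x_{j:N})-1$. So
the ratios of their coefficients vary with $P$.

\subsection{About the First-Order Assumption}

For smooth families on finite spaces, let $H_{ab}(x)$ be the residual of
$\partial_a\partial_b\ln P_\theta(x)$ after orthogonal projection in $L^2(P)$
onto the constants and the scores. This is a tensor. For a recoding, its
$(\theta,\eta)$ block vanishes and its $(\theta,\theta)$ block is that of the
family on $X'$. Hence $\delta\theta=I^{-1}H(x_{1:N})I^{-1}s(x_{1:N})$, averaged
over ties, satisfies the three invariances on these families. It vanishes on
exponential families but not identically, so it is not an IGO rule. Second
derivatives therefore allow new invariant rules.

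\subsection{Scope}

The theorems concern rules that apply to every family, which is the generality
IGO aims at. A rule designed for a single family is constrained only if it is to
extend to the others. We do not treat randomized rules or rules with internal
memory, such as the evolution paths of CMA-ES, and their classification is open.
Nothing here asserts that an invariant rule converges or is efficient.

\section{Proofs}
\label{sec:proofs}

The following elementary lemma is used twice.

\begin{lem}\label{lem:cauchy}
Let $u_p(J)$ be real numbers, for $0<p<1$ and $J\subset\{1,\dots,N\}$. Assume
that $u_{p+p'}(J\cup J')=u_p(J)+u_{p'}(J')$ whenever $p+p'<1$ and
$J\cap J'=\emptyset$, and that $p\mapsto u_p(\emptyset)$ is bounded on some
interval. Then $u_p(J)=cp+\sum_{j\in J}w_j$ for some constants $c,w_j$.
\end{lem}

\begin{proof}
The function $p\mapsto u_p(\emptyset)$ satisfies Cauchy's equation and is
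bounded on an interval, so it equals $cp$ \citep{Aczel}. Taking $J'=\emptyset$
shows that $u_p(J)-cp$ does not depend on $p$. It is additive in $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algo} (Invariant Algorithms)}

The rule \eqref{eq:IGOalgo} is regular and satisfies (F) and ($\Theta$). For a
recoding, Lemma~\ref{lem:realize} shows that the Fisher matrix is block-diagonal
and that its $\theta$-block is the Fisher matrix of $(P'_\theta)$. This gives
(X), and proves both ``if'' statements.

Now take a regular rule that is invariant in direction. Two sorted lists of
values with the same ties are related by a strictly increasing function. So by
(F) it suffices to treat one fixed list $y_1\leq\dots\leq y_N$. Below we use the
following remark: if $X_0$ is finite, an almost sure identity on $X\times X_0$
under a product law remains valid when the second coordinates are fixed at
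points of positive probability. The same holds for convergence in probability.

\paragraph{Step 1: allowing all lists of points.}
Given a family on $X$ and any points $x_j$, take the product of the family with
the uniform law on $\{1,\dots,N\}$ and apply the rule to the points $(x_j,j)$.
This defines a new regular rule on all lists. It inherits ($\Theta$). It
inherits (X) without restriction, because $\phi\times\mathrm{id}$ is a recoding
whenever $\phi$ is, and the points $(\phi(x_j),j)$ are distinct. By (X) for the
projection to $X$, it agrees with the old rule wherever that one is defined.
These statements hold up to positive factors, and exactly if the old rule is
invariant. We work with the new rule from now on.

\paragraph{Step 2: removing the factors.}
This step is needed only if the rule is not exactly invariant. If the update
vanishes almost surely for every family, take $w=0$. Otherwise, by regularity,
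it is nonzero with positive probability for some family whose scores take
finitely many values. Lemma~\ref{lem:realize} and (X), applied to $\phi=s$, then
provide a family $M_0$ on a finite space and points $x_j^0$ of positive
probability whose update $\delta_0$ is nonzero.

For a family $M$ and points $x_j$, apply the rule to the product family
$M\times M_0$ and the points $(x_j,x_j^0)$. Write the result as
$(\alpha,\beta)$. Both projections are recodings. Hence $\alpha$ is a positive
multiple of the update of $M$, and $\beta$ is a positive multiple of $\delta_0$.
Define the normalized update of $M$ to be $\alpha/|\beta|$, with $|\cdot|$ the
Euclidean norm. This is a regular rule, and a positive multiple of the given
one.

A reparametrization or a recoding of $M$ induces one of $M\times M_0$ that keeps
the parameters of $M_0$. The positive factor in the corresponding identity
multiplies $\alpha$ and $\beta$ alike, and cancels in the quotient. So the
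normalized rule satisfies ($\Theta$) and (X) exactly.

\paragraph{Step 3: identifying $\Lambda$.}
Proposition~\ref{prop:key} now applies. Let $B$ be an event of probability
$p\in(0,1)$. Transporting by $\1_B$ shows that
\[
\Lambda(\1_B-p)=u_p(J),\qquad J=\{j:x_j\in B\},
\]
for a function $u$ common to all search spaces. Linearity of $\Lambda$ on a
three-point space gives the additivity required in Lemma~\ref{lem:cauchy}. On
$[0,1]$ with Lebesgue measure, $\Lambda(\1_{[0,p]}-p)$ tends to $0$ in
probability as $p\to0$, and it equals $u_p(\emptyset)$ with probability at least
$(1-p)^N$. So $u_p(\emptyset)\to0$, and the lemma gives
$u_p(J)=cp+\sum_{j\in J}w_j$.

The centered indicators of $B$ and of its complement sum to zero, so
$c=-\sum_jw_j$. Hence $\Lambda(S)=\sum_jw_jS(x_j)$ for centered indicators. By
linearity and continuity this holds on all of $L^2_0(P)$. With \eqref{eq:normal}
we obtain \eqref{eq:main}, with $\lambda=1$ if the original rule is invariant.

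Finally, take the family of all positive distributions on $N+1$ points and
distinct points $x_j$. The vectors $I^{-1}s(x_j)$ are linearly independent.
Exchanging two tied points does not change the original update. So exchanging
their weights multiplies the vector $w$ by a positive factor, and since $|w|$ is
unchanged, these weights are equal. \qed

\subsection{Proof of Theorem~\ref{thm:flow} (Invariant Flows)}

Let $\nu$ be the law of $y$. By Proposition~\ref{prop:key} with $\phi=S$, the
number $\Lambda(S)$ depends only on the joint law of $(S(x),y)$.

Consider the space $\R\times(\R/\mathbb Z)$ with the product of $\nu$ and the
uniform law, and take the first coordinate as objective. By the Riesz
representation theorem, $\Lambda(S)=\E[WS]$ on this space for a unique centered
$W\in L^2$. Rotating the second coordinate preserves the joint law of $(S,y)$.
So $W$ is invariant under all rotations, and $W=W_\nu(y)$ for some
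$W_\nu\in L^2_0(\nu)$. Every joint law of a real pair $(S,y)$ with $y\sim\nu$
can be realized on this space by conditional quantiles. Therefore, on every
search space,
\begin{equation}\label{eq:riesz}
\Lambda(S)=\E\big[W_\nu(y)\,S(x)\big].
\end{equation}
Neither this argument nor the proof of Proposition~\ref{prop:key} uses (F) or
changes $\nu$.

Let $\nu_0$ be the standard normal law, let $F_0$ be its distribution function,
and set $w=W_{\nu_0}\circ F_0^{-1}\in L^2(0,1)$. Suppose that $\nu$ has no
atoms, and let $F$ be its distribution function. Then $y_0=F_0^{-1}(F(y))$ has
law $\nu_0$. Almost surely $y=F^{-1}(F_0(y_0))$, and the quantile function
$F^{-1}$ is strictly increasing because $F$ is continuous. By (F) we may replace
$y$ by $y_0$. Thus $\Lambda(S)=\E[w(F(y))S(x)]$, and \eqref{eq:normal} gives
\eqref{eq:IGOflow}.

For general $\nu$, the variable $y+\eps\omega$ has no atoms. With
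$(y',\omega')$ an independent copy of $(y,\omega)$, its level
\[
q_\eps=\Pr(y'+\eps\omega'\leq y+\eps\omega\mid y,\omega)
\]
is uniformly distributed and tends to $q$ almost surely as $\eps\downarrow0$. So
$q$ is uniform too. Approximating $w$ in $L^2(0,1)$ by bounded continuous
functions shows that $w(q_\eps)\to w(q)$ in $L^2$. Stability under vanishing
noise then gives \eqref{eq:IGOflow} for all objectives. The same limit shows
that \eqref{eq:IGOflow} is itself stable. It is regular by the Cauchy--Schwarz
inequality, and invariant for the same reasons as \eqref{eq:IGOalgo}.

For the Bernoulli family with parameter $p$, \eqref{eq:IGOflow} equals
\[
p(1-p)\big(\E[w(q)\mid x=1]-\E[w(q)\mid x=0]\big).
\]
If $w$ is non-increasing, then $\E[w(q)\mid y]$ is non-increasing in $y$, and
the rule is oriented. Conversely, let $A$ and $B$ be intervals of equal length
in $(0,1)$, with $A$ to the left of $B$. Take $y$ uniform and
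$\Pr(x=1\mid y)=\frac12(1+\1_A(y)-\1_B(y))$. Orientation gives
$\int_Aw\geq\int_Bw$. So $w$ is non-increasing on its set of Lebesgue
points. \qed

\subsection{Proof of Theorem~\ref{thm:natgrad} (Invariant Gradient Methods)}

The natural gradient is invariant, again because the Fisher matrix is
block-diagonal. Conversely, a gradient rule as in the theorem defines a
population rule on square-integrable objectives, through
$\gamma_i=\E[y\,s_i(x)]$. This rule is regular and satisfies ($\Theta$) and (X).
So \eqref{eq:normal} and \eqref{eq:riesz} hold for every $\nu$ of finite
variance. For $y=0$ we have $W_\nu=0$, since $W_\nu$ is centered.

Let $\nu$ be centered and non-degenerate, and take $X=\R$, $P=\nu$ and $y=x$. If
$S\in L^2_0(\nu)$ is orthogonal to $y$, then the objectives $y$ and $0$ give the
same $\gamma$ on the line $\R S$. Hence $\E[W_\nu(y)S]=0$. It follows that
$W_\nu(y)=c_\nu y$ for a constant $c_\nu$.

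Let $y_1\sim\nu_1$ and $y_2\sim\nu_2$ be independent, centered and
non-degenerate. On the line $\R y_1$, the objectives $y_1$ and $y_1+y_2$ give
the same $\gamma$. So $c_{\nu_1}=c_{\nu_1*\nu_2}$, which by symmetry equals
$c_{\nu_2}$. Call this common value $c$. Every $\gamma$ arises from the centered
objective $y=(I^{-1}\gamma)\cdot s(x)$. For it $\Lambda(s_i)=c\gamma_i$, and
\eqref{eq:normal} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:ML} (Invariant Finite Steps)}

The rule \eqref{eq:ML} maximizes a jointly continuous function of $(P,Q)$ that
does not depend on $M$ and sees the values only through their order. This gives
(F), ($\Theta'$) and continuity. On $QK$ the function is the sum of a term in
$Q$ and a term in $K$, which gives (X$'$).

For the direct statement, fix the sorted values. As in Step~1 of the proof of
Theorem~\ref{thm:algo}, replacing $x_j$ by $(x_j,j)$ lets us assume that the
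rule is defined and invariant for all lists of points. We construct a numerical
value that the rule maximizes, and then compute it.

\paragraph{Step 1: an order.}
Fix $X$, $P$ and the points $\mathbf x=(x_j)$. Write $Q\succ Q'$ if
$\Phi(\{P,Q,Q'\})$ contains neither $P$ nor $Q'$, and write $Q\succeq Q'$ if
$Q'\succ Q$ fails. The relation $\succ$ is asymmetric. By continuity it is an
open condition on $(P,Q,Q')$.

Suppose $Q\succ Q''$, let $Q'$ be arbitrary, and put $M=\{P,Q,Q',Q''\}$. By
($\Theta'$), $\Phi(M)$ contains neither $P$ nor $Q''$. If it contains $Q'$, then
$Q'\succ Q''$. If not, then $Q\succ Q'$. So $\succeq$ is a total preorder.

Call $Q$ a \emph{gain} if $Q\succ P$. By ($\Theta'$), $Q\succ Q'$ implies that
$Q$ is a gain. Hence the non-gains form the lowest equivalence class. By the
hypothesis of the theorem and ($\Theta'$), a gain exists for some
$(X,P,\mathbf x)$.

\paragraph{Step 2: adding moves.}
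A \emph{move} is a tuple $m=(X,P,\mathbf x,Q)$, abbreviated to $Q$ when the rest
is clear. It is \emph{null} if $Q=P$. The sum of two moves is
\[
m+m'=\big(X\times X',\,P\otimes P',\,((x_j,x'_j))_j,\,Q\otimes Q'\big).
\]
It is associative and commutative up to relabelling of the points, which has no
effect by (X$'$). If $m'$ is a gain or is null, then $\Phi(\{P',Q'\})=\{Q'\}$.
So (X$'$), applied to the two projections, gives
\begin{equation}\label{eq:product}
\Phi\big(M\otimes\{P',Q'\}\big)=\Phi(M)\otimes\{Q'\}.
\end{equation}

In particular, adding a null move does not affect $\succ$. We compare moves on
different spaces by setting $m\succ m'$ if $Q\otimes P'\succ P\otimes Q'$. Any
finitely many moves can be compared inside their common product, so this defines
a total preorder on all moves. It extends the order of Step~1: on $X\times X$,
the moves $Q\otimes P$ and $P\otimes Q$ are exchanged by a relabelling that
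fixes the current law and the points, so they are equivalent.

Let $g$ be a gain, let $Q\in\Phi(M)$ and let $Q'\in M$. From \eqref{eq:product}
and ($\Theta'$) we get
\begin{equation}\label{eq:dagger}
Q+g\succeq Q'+g,\quad\text{strictly if and only if }Q'\notin\Phi(M).
\end{equation}
Taking for $M$ a set of at most three elements yields, for every gain $g$:
\begin{enumerate}
\item[(a)] if $m\succ m'$, then $m+g\succ m'+g$;
\item[(b)] if $m$ is a gain and $m\succeq m'$, then $m+g\succeq m'+g$;
\item[(c)] if $m$ is not a gain, then $g\succeq m+g$.
\end{enumerate}
By (a), the sum of two gains is a gain and exceeds each of them.

\paragraph{Step 3: two consequences of continuity.}
First, \emph{if $m\succ m'$ and $m'$ is a gain or is null, then $m\succ m'+e$
for some gain $e$.} In a simplex that contains a gain, the gains form a proper
open subset. By connectedness, some non-gain $e_0$ is a limit of gains $e_n$. We
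have $m'\succeq m'+e_0$, by (c) if $m'$ is a gain and trivially if it is null.
So $m\succ m'+e_0$, and by openness $m\succ m'+e_n$ for large $n$.

Second, \emph{for every gain $g$ and every move $m$, we have $ng\succ m$ for
some $n$.} Fix $(X,P,\mathbf x)$ and let $A$ be the set of those $Q$ for which
$ng\succ Q$ for some $n$. It is open and contains all non-gains. Let $Q$ be a
gain in its closure. Since $Q+g\succ Q$, openness gives $Q'\in A$ with
$Q'+g\succ Q$. If $ng\succ Q'$, then $(n+1)g\succ Q'+g\succ Q$ by (a). So $A$ is
closed as well, and $A=\Delta(X)$.

\paragraph{Step 4: an additive value.}
We follow H\"older's classical construction \citep[see][]{KLST}. Fix a gain
$g_0$. For a gain $g$, let $a(g)$ be the largest integer $a\geq0$ with
$g\succeq ag_0$, which is finite by Step~3. By (a) and (b),
\[
a(g)+a(g')\leq a(g+g')\leq a(g)+a(g')+1 .
\]
Hence $v(g)=\lim_na(ng)/n=\sup_na(ng)/n$ exists and is finite, additive and
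non-decreasing. It is positive because $ng\succ g_0$ for some $n$. If
$g\succ g'$, then $g\succ g'+e$ for a gain $e$, so $v(g)>v(g')$. Thus $v$
represents the order on gains.

Applying Step~3 twice gives gains $e,e'$ with $g\succ e+e'$, and one of them has
value less than $v(g)/2$. So gains have arbitrarily small values, and by
additivity their values are dense in $(0,\infty)$.

For any move $m$, set $v(m)=v(m+g)-v(g)$ if $m+g$ is a gain for some gain $g$,
and $v(m)=-\infty$ otherwise. By additivity this does not depend on $g$. Null
moves have value $0$, and $v(m+g)=v(m)+v(g)$ for all moves $m$ and gains $g$. We
claim that
\begin{equation}\label{eq:argmax}
\Phi(M)=\argmax_{Q\in M}v(Q).
\end{equation}
Let $Q\in\Phi(M)$ and $Q'\in M$. By \eqref{eq:dagger}, $Q+g\succeq P+g$, so
$Q+g$ is a gain for every gain $g$. If $v(Q')$ is finite, choose $g$ such that
$Q'+g$ is a gain too. Then \eqref{eq:dagger} says that $v(Q)\geq v(Q')$, with
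equality exactly when $Q'\in\Phi(M)$. If $v(Q')=-\infty$, then
$Q+g\succ Q'+g$, so $Q'\notin\Phi(M)$. This proves \eqref{eq:argmax}.

For fixed $X$ and $\mathbf x$, the set of pairs $(P,Q)$ with finite value is
open, and $v$ is continuous on it. It suffices to check continuity at a gain
$m$. If $m_n\to m$ and $e$ is any gain, then for large $n$ the move $m_n$ is a
gain, $m_n+e\succ m$ and $m+e\succ m_n$. Hence $|v(m_n)-v(m)|<v(e)$, and $v(e)$
can be made arbitrarily small.

\paragraph{Step 5: a chain rule.}
Let $\phi:X\to X'$ be onto and write $P=P'K_0$. We claim that if $v(Q_1K)$ and
$v(Q_2K)$ are finite, then $v(Q_1)$ and $v(Q_2)$ are finite and
\begin{equation}\label{eq:chain}
v(Q_1K)-v(Q_2K)=v(Q_1)-v(Q_2).
\end{equation}
Take gains $g_1,g_2,g$ on spaces $X_1,X_2,X_3$, and apply (X$'$) to the map
\[
X\times X_1\times X_2\times X_3\to X'\times X_1\times X_2 .
\]
Let $M'$ consist of the current law and the moves $Q_1+g_1$ and $Q_2+g_2$,
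completed by null factors. Let $\mathcal K$ consist of $K_0$ combined with the
null move on $X_3$, and of $K$ combined with $g$. The six elements of $M$ have
the values
\[
0,\qquad v(Q_iK_0)+v(g_i),\qquad v(P'K)+v(g),\qquad v(Q_iK)+v(g_i)+v(g)
\qquad(i=1,2).
\]
Take $v(g_1)$ and $v(g_2)$ so large that $v(Q_iK)+v(g_i)>v(P'K)$ for both $i$.
Then take $v(g)$ so large that the last two values exceed all the others. By
(X$'$) and \eqref{eq:argmax},
\[
v(Q_1K)+v(g_1)>v(Q_2K)+v(g_2)
\ \Longrightarrow\
v(Q_1)+v(g_1)>\max\{0,\,v(Q_2)+v(g_2)\},
\]
and likewise with the indices exchanged. The available differences
$v(g_2)-v(g_1)$ are dense in $\R$. The two implications therefore give both
finiteness and \eqref{eq:chain}.

\paragraph{Step 6: solving the chain rule.}
Equation \eqref{eq:chain} is of the type that characterizes Dirichlet densities
\citep{DR,GH}. We solve it directly. Fix $(X,P,\mathbf x)$ with $|X|\geq3$. Let
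$D$ be the connected component of $P$ in the open set $\{Q:v(Q)>-\infty\}$. On
the open cone over $D$, put $F(z)=v(z/\sum_az_a)$. This function is continuous,
and we differentiate it as a distribution.

Apply \eqref{eq:chain} to the map that merges two points $a\neq b$. It shows
that locally $F$ is the sum of a function of $z_a/z_b$ and a function of
$z_a+z_b$ and the remaining coordinates. So $G_{ab}=(\partial_a-\partial_b)F$
satisfies $\partial_eG_{ab}=0$ for every point $e\notin\{a,b\}$. Since
$G_{ab}=G_{ae}+G_{eb}$, the distribution $H_a=\partial_aG_{ab}$ does not depend
on $b\neq a$. Choosing $b\notin\{a,e\}$ gives $\partial_eH_a=0$ for all
$e\neq a$.

Now $H_a$ is homogeneous of degree $-2$. By Euler's identity $z_a^2H_a$ has zero
gradient, so it is a constant $-\pi_a$. Euler's identity for $G_{ab}$, which is
homogeneous of degree $-1$, gives
\[
G_{ab}=-z_aH_a+z_bH_b=\frac{\pi_a}{z_a}-\frac{\pi_b}{z_b}.
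\]
Hence $F-\sum_a\pi_a\ln z_a$ is locally a function of $\sum_az_a$. Since
$v(P)=0$,
\begin{equation}\label{eq:loglin}
v(Q)=\sum_a\pi_a\ln\frac{Q(a)}{P(a)}\qquad\text{on }D.
\end{equation}

Let $Q_n\in D$ converge to $Q\in\Delta(X)$. By \eqref{eq:loglin} the values
$v(Q_n)$ are bounded. So there is a gain $g$ with $v(Q_n+g)>v(g_0)$ for all $n$,
and then $Q_n+g\succeq g_0$ by \eqref{eq:argmax}. The relation $\succeq$ is
closed, so $Q+g\succeq g_0$ and $Q+g$ is a gain. Thus $v(Q)$ is finite and
$Q\in D$. Being open and closed, $D$ is all of $\Delta(X)$.

\paragraph{Step 7: the coefficients.}
Let $B$ be a nonempty proper subset of $X$. Put $p=P(B)$, $J=\{j:x_j\in B\}$ and
$\pi(B)=\sum_{a\in B}\pi_a$. Apply \eqref{eq:chain} with $\phi=\1_B$, $K=K_0$
and $Q_2=P'$. By \eqref{eq:loglin}, the move from $p$ to $t$ on the two-point
space has value
\[
\pi(B)\ln\frac tp+\pi(X\setminus B)\ln\frac{1-t}{1-p}.
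\]
This value depends only on $(p,J,t)$ and is continuous in $p$. The functions
$1$, $\ln t$ and $\ln(1-t)$ are linearly independent. So $\pi(B)=u_p(J)$ for a
function $u$ that is common to all spaces and continuous in $p$. Additivity of
$\pi$ on three-point spaces gives the hypothesis of Lemma~\ref{lem:cauchy}.
Therefore
\[
\pi_a=cP(a)+\sum_{j:\,x_j=a}w_j .
\]
The displayed two-point value shows that \eqref{eq:loglin} holds with these
coefficients also when $|X|=2$, and the case $|X|=1$ is trivial. Substituting in
\eqref{eq:argmax} gives \eqref{eq:ML}. \qed

\begin{thebibliography}{99}

\bibitem[Acz\'el(1966)]{Aczel}
J.~Acz\'el. \emph{Lectures on Functional Equations and Their Applications}.
Academic Press, 1966.

\bibitem[Akimoto and Hansen(2020)]{AH}
Y.~Akimoto and N.~Hansen. Diagonal acceleration for covariance matrix adaptation
evolution strategies. \emph{Evolutionary Computation}, 28(3), 2020.

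\bibitem[Akimoto and Ollivier(2013)]{AO}
Y.~Akimoto and Y.~Ollivier. Objective improvement in information-geometric
optimization. In \emph{Foundations of Genetic Algorithms XII}, 2013.

\bibitem[Amari(1998)]{Amari}
S.~Amari. Natural gradient works efficiently in learning. \emph{Neural
Computation}, 10(2), 1998.

\bibitem[Arrow(1959)]{Arrow}
K.~J. Arrow. Rational choice functions and orderings. \emph{Economica}, 26,
1959.

\bibitem[Ay(2020)]{Ay}
N.~Ay. On the locality of the natural gradient for deep learning.
arXiv:2005.10791, 2020.

\bibitem[Ay et~al.(2015)]{AJLS}
N.~Ay, J.~Jost, H.~V. L\^e, and L.~Schwachh\"ofer. Information geometry and
sufficient statistics. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Barndorff-Nielsen(1978)]{BN}
O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical
Theory}. Wiley, 1978.

\bibitem[Chentsov(1982)]{Chentsov}
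N.~N. Chentsov. \emph{Statistical Decision Rules and Optimal Inference}.
American Mathematical Society, 1982.

\bibitem[Csisz\'ar(1991)]{Csiszar}
I.~Csisz\'ar. Why least squares and maximum entropy? An axiomatic approach to
inference for linear inverse problems. \emph{Annals of Statistics}, 19(4), 1991.

\bibitem[Darroch and Ratcliff(1971)]{DR}
J.~N. Darroch and D.~Ratcliff. A characterization of the Dirichlet distribution.
\emph{Journal of the American Statistical Association}, 66, 1971.

\bibitem[de~Boer et~al.(2005)]{CEM}
P.-T. de~Boer, D.~P. Kroese, S.~Mannor, and R.~Y. Rubinstein. A tutorial on the
cross-entropy method. \emph{Annals of Operations Research}, 134, 2005.

\bibitem[Friedrich et~al.(2019)]{FKK}
T.~Friedrich, T.~K\"otzing, and M.~S. Krejca. Unbiasedness of
estimation-of-distribution algorithms. \emph{Theoretical Computer Science}, 785,
2019.

\bibitem[Geiger and Heckerman(1997)]{GH}
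D.~Geiger and D.~Heckerman. A characterization of the Dirichlet distribution
through global and local parameter independence. \emph{Annals of Statistics},
25(3), 1997.

\bibitem[Guilmeau et~al.(2025)]{Guilmeau}
T.~Guilmeau, E.~Chouzenoux, and V.~Elvira. A divergence-based condition to
ensure quantile improvement in black-box global optimization. \emph{IEEE
Transactions on Evolutionary Computation}, 29(4), 2025.

\bibitem[Kimura and Akimoto(2026)]{Kimura}
R.~Kimura and Y.~Akimoto. Beyond IGO-flow: toward convergence analysis of IGO in
continuous spaces. arXiv:2606.17523, 2026.

\bibitem[Krantz et~al.(1971)]{KLST}
D.~H. Krantz, R.~D. Luce, P.~Suppes, and A.~Tversky. \emph{Foundations of
Measurement, Volume~I}. Academic Press, 1971.

\bibitem[Madow(1949)]{Madow}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of
Mathematical Statistics}, 20(3), 1949.

\bibitem[McLachlan et~al.(2016)]{MMMV}
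R.~I. McLachlan, K.~Modin, H.~Munthe-Kaas, and O.~Verdier. B-series methods are
exactly the affine equivariant methods. \emph{Numerische Mathematik}, 133, 2016.

\bibitem[Ollivier et~al.(2017)]{IGO}
Y.~Ollivier, L.~Arnold, A.~Auger, and N.~Hansen. Information-geometric
optimization algorithms: a unifying picture via invariance principles.
\emph{Journal of Machine Learning Research}, 18(18):1--65, 2017.
arXiv:1106.3708.

\bibitem[Shore and Johnson(1980)]{SJ}
J.~E. Shore and R.~W. Johnson. Axiomatic derivation of the principle of maximum
entropy and the principle of minimum cross-entropy. \emph{IEEE Transactions on
Information Theory}, 26(1), 1980.

\end{thebibliography}

\end{document}
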